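\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\eps}{\varepsilon}

\title{A phase transition for the limit law of a randomized algorithm for relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of the gossip algorithm for relative localization converges in distribution. We ask for which gains $\gamma\in(0,1)$ the limit has a density. Consider any connected graph with $N$ nodes, $m$ edges and maximum degree $\Delta$. We prove that the limit law is singular if $|1-2\gamma|<1/(2\eu\Delta)$, and that it is absolutely continuous, for almost every vector of measurements, if $m/(N-1)\ge 46/|1-2\gamma|+2/\gamma$. On regular graphs of large degree, the window of singular gains around $1/2$ thus has width of order $1/\Delta$, whatever the size of the network. On large complete graphs we treat all gains and locate the transition within a factor $1+o(1)$, again for almost every vector of measurements. It occurs where the entropy of the activation sequence equals the rate of volume contraction. No arithmetic condition is placed on the gain.
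\end{abstract}

\section{Introduction}

In relative localization, every node of a graph carries an unknown number, and the network holds one noisy reading of the difference across each edge~\cite{BH}. Ravazzi, Frasca, Tempo and Ishii~\cite{RFTI} analyze a gossip rule for this problem. At each step an edge is drawn at random, and its endpoints move by a fraction $\gamma$ of their mismatch with the reading. The readings disagree around the cycles of the graph, so the state never settles. It converges in distribution to a random vector $x_\infty$ whose mean is the least-squares estimate, and time-averaging recovers this mean.

Here we ask what kind of random vector $x_\infty$ is. Once the readings are fixed, the only randomness is the discrete choice of the edges. The oscillations might therefore fill a set of positive volume, or stay on a fractal null set. Both behaviors occur, and on well-connected networks the degree determines where one gives way to the other.

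\subsection{State of the art}
The papers~\cite{RFTI,RFTI15} establish ergodicity through the theory of iterated random functions~\cite{DF}, and leave the nature of the limit aside. Bernoulli convolutions arise in the related opinion dynamics of~\cite{ACFO}. The dimension of the invariant measures of stochastic gradient descent is bounded in~\cite{Cam}.

The law of $x_\infty$ is a self-affine measure. A measure of this kind is expected to have a density when the entropy of the random maps exceeds their rate of volume contraction; see~\cite[Conjecture~1.3]{KK} for similarities. The known results are of two main types.

Results of the first type hold for specific parameters. They concern similarities with ratios close to one, under algebraic or spectral gap assumptions~\cite{Var,LV,KK,KK26}.

Results of the second type hold for almost every parameter and rely on transversality. Examples are Solomyak's theorem on Bernoulli convolutions~\cite{Sol}, and the theorem of~\cite{JPS} on affine maps of norm less than $1/2$ with freely chosen translations.

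Neither type applies to the gossip maps. These are not conformal, they have norm one, and each translation is confined to a line. There has also been much progress on the dimension of self-affine measures~\cite{Feng,HR,LPZ}, but full dimension does not imply a density.

\subsection{Contribution}
We give an entropy criterion which, for a fixed gain and almost all measurements, decides between absolute continuity and singularity except in a case of equality (Proposition~\ref{prop:criterion}). We then verify the criterion in two settings. On arbitrary graphs of large average degree, we obtain an explicit condition for a density (Theorem~\ref{thm:density}). On regular graphs, this determines the singular window around $\gamma=1/2$ up to a constant factor. On complete graphs, we show that the expected entropy threshold is asymptotically exact (Theorem~\ref{thm:complete}).

In place of transversality we use a theorem of De Philippis and Rindler~\cite{DR}. The subspaces to which we apply it are modeled on the decomposability bundle of Alberti and Marchese~\cite{AM}. The comparison of entropies with Lyapunov exponents follows the pattern of~\cite{LY,Feng}. The idea that a lack of regularity makes an invariant direction a function of the point appears in~\cite{HR}.

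\subsection{Organization of the paper}
Section~\ref{sect:problem} fixes the notation for the estimation problem. Section~\ref{sect:results} recalls the algorithm and states the results, which are proved in Section~\ref{sect:analysis}. The last section lists what remains open.

\section{The problem of relative localization}\label{sect:problem}
Let $\mathcal G=(\mathcal V,\E)$ be a simple connected graph with $N\ge3$ nodes, $m$ oriented edges and maximum degree $\Delta$. We write $1_u$ and $1_e$ for the canonical basis vectors of $\R^{\mathcal V}$ and $\R^{\E}$. For $e=(u,v)$ let $a_e=1_u-1_v$, and let $A$ be the matrix with rows $a_e^\top$.

The measurements are $b=A\bar x+\eta$, where $\bar x$ is unknown and the noise $\eta$ is drawn once. ``Almost every $b$'' refers to Lebesgue measure on $\R^\E$. A statement of this kind holds with probability one whenever $\eta$ has a density.

Estimates are sought in the space $\X$ of vectors with zero sum, which has dimension $d=N-1$. With $L=A^\top A$, the least-squares estimate is $x^\star=L^\dag A^\top b$. Let $\Pi=\Id-AL^\dag A^\top$ be the orthogonal projection onto $\ker A^\top$. Its diagonal entries are $1-R_e$, where $R_e$ is the effective resistance across $e$, and $\sum_eR_e=d$. We put $R=\max_eR_e$.

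\section{Algorithm description and main results}\label{sect:results}
Fix a gain $\gamma\in(0,1)$ and put $\lambda=1-2\gamma$. The algorithm of~\cite{RFTI} starts in $\X$, draws independent uniform edges $\theta(k)$, and sets $x(k+1)=T_{\theta(k)}x(k)$, where
\begin{equation}\label{eq:dyn}
T_ex=Q_ex+\gamma b_ea_e,\qquad Q_e=\Id-\gamma a_ea_e^\top .
\end{equation}
This chain has a unique invariant law $\mu_b$ on $\X$, which is the law of $x_\infty$ and has mean $x^\star$. Absolute continuity and singularity refer to Lebesgue measure on $\X$.

Each step multiplies volumes by $|\det Q_e|=|\lambda|$. To measure the randomness which opposes this contraction, note that updates on disjoint edges commute. Let $[e_1\dots e_k]$ be the class of a word modulo exchanges of consecutive disjoint edges. For independent uniform edges, define the \emph{activation entropy}
$$
h=\lim_{k\to\infty}\frac1k\Ent([e_1\dots e_k])=\inf_k\frac1k\Ent([e_1\dots e_k]).
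$$
Here $\Ent$ is Shannon entropy, and the limit exists by subadditivity. The number $h$ depends only on the graph. Our first statement is the easier half of the picture.

\begin{proposition}[Singular gains]\label{prop:singular}
We have $2m/N\le \eu^h\le2\eu\Delta$. If $|1-2\gamma|<\eu^{-h}$, then $\mu_b$ is singular for every $b$.
\end{proposition}

The main result goes in the opposite direction.

\begin{theorem}[Existence of a density]\label{thm:density}
Let $\gamma\ne1/2$, and suppose that
$$
\frac{m}{N-1}\ge\frac{46}{|1-2\gamma|}+\frac2\gamma
\qquad\text{or}\qquad
(1-R)^2\,\frac{m}{N-1}\ge\frac{46}{|1-2\gamma|}.
$$
Then $\mu_b$ is absolutely continuous for almost every $b$.
\end{theorem}

\begin{corollary}[Regular graphs]\label{cor:regular}
Let $\mathcal G$ be $\Delta$-regular. If $|1-2\gamma|\le1/(6\Delta)$, then $\mu_b$ is singular for every $b$. If $|1-2\gamma|\ge96/\Delta$ and $\gamma\ge96/\Delta$, then $\mu_b$ is absolutely continuous for almost every $b$. The condition $\gamma\ge96/\Delta$ can be dropped if $\mathcal G$ is edge-transitive.
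\end{corollary}

For complete graphs, the family simulated in~\cite{RFTI}, the gap between the two regimes closes as $N$ grows.

\begin{theorem}[Sharp threshold]\label{thm:complete}
For every $\eps>0$ there is $N_0$ such that the following holds on the complete graph with $N\ge N_0$ nodes. For every $\gamma\in(0,1)$ with
$$|1-2\gamma|\ge(1+\eps)\,\eu^{-h},$$
the law $\mu_b$ is absolutely continuous for almost every $b$.
\end{theorem}

\section{Regularity analysis}\label{sect:analysis}
We work with the backward process. Let $\omega=(e_1,e_2,\dots)$ be independent uniform edges, with $e_1$ the most recent one, and let $P_k=Q_{e_1}\cdots Q_{e_k}$. From
\begin{equation}\label{eq:energy}
|Q_e\xi|^2=|\xi|^2-2\gamma(1-\gamma)(a_e^\top\xi)^2
\end{equation}
we obtain, for the operator norm on $\X$,
\begin{equation}\label{eq:contraction}
\Exp\|P_k\|^2\le d(1-\kappa)^k,\qquad \kappa=2\gamma(1-\gamma)\lambda_2(L)/m ,
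\end{equation}
where $\lambda_2(L)$ is the least positive eigenvalue of $L$. Hence the series
$$
X=\gamma\sum_{k\ge1}P_{k-1}a_{e_k}1_{e_k}^\top
$$
converges almost surely and in $L^2$. Moreover $T_{e_1}\cdots T_{e_k}x(0)$ converges to $x:=Xb$, so $\mu_b$ is the law of $x$. The matrix $X$ does not depend on $b$, and telescoping gives $XA=\Id$ on $\X$.

A tilde denotes evaluation at the shifted sequence $(e_2,e_3,\dots)$. Thus
\begin{equation}\label{eq:recursion}
X=Q_{e_1}\tilde X+\gamma a_{e_1}1_{e_1}^\top,\qquad x=T_{e_1}\tilde x .
\end{equation}

If $\gamma=1/2$, then $a_{e_1}^\top x=b_{e_1}$ and $\mu_b$ is singular. From now on $\gamma\neq1/2$, and we put $\chi=-\log|\lambda|>0$. The maps $T_e$ are then invertible, so the absolutely continuous and singular parts of $\mu_b$ are both invariant. By uniqueness, one of them vanishes.

We write $\MI$ for mutual information, $\pi_V$ for the orthogonal projection onto a subspace $V$, and $J(M|V)$ for the factor by which a linear map $M$ multiplies volumes in $V$. We shall use the following fact twice.
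\begin{quote}
$(\ast)$ If real random variables $Y,Y'$ have the same law and $Y-Y'$ is integrable, then $\Exp[Y-Y']=0$.
\end{quote}
To see this, truncate both variables at $\pm n$ and use dominated convergence.

\subsection{Invariant subspaces}
We need a standard result on products of random matrices.

\begin{lemma}[\cite{GR,GM}; see also~\cite{BQ}]\label{lem:GM}
Let $G_1,G_2,\dots$ be i.i.d.\ with finitely many values in $\mathrm{GL}(\X)$, generating a group whose Zariski closure contains $\mathrm{SL}(\X)$. For each $j$ there is a unique stationary probability $\nu_j$ on the $j$-dimensional subspaces of $\X$. The measures $G_1\cdots G_k\nu_j$ converge almost surely to a Dirac mass. If $V$ has law $\nu_j$ and is independent of $G_1$, then $\Exp\log J(G_1|V)$ is the sum of the $j$ largest Lyapunov exponents.
\end{lemma}

\begin{lemma}\label{lem:W}
For $0\le j\le d$ there is a measurable $j$-dimensional subspace $W_j(\omega)\subset\X$, unique up to null sets, such that $Q_{e_1}W_j=\tilde W_j$. The number $\chi_j=-\Exp\log J(Q_{e_1}|W_j)$ satisfies $j\chi/d\le\chi_j\le\chi$.
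\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra of the Zariski closure of the group generated by the $Q_e$. Since $0<|\lambda|<1$, it contains every $a_ea_e^\top$.

Suppose that $\mathfrak g$ contains $\mathfrak{gl}(V)$, extended by zero on $V^\perp$, for a proper nonzero subspace $V$ spanned by rows of $A$. By connectivity, some row is $a'+a''$ with $0\neq a'\in V$ and $0\ne a''\perp V$. Decompose $(a'+a'')(a'+a'')^\top$ along the eigenspaces of $\operatorname{ad}\pi_V$. This shows that $a'a''^\top$, $a''a'^\top$ and $a''a''^\top$ lie in $\mathfrak g$. Brackets with $\mathfrak{gl}(V)$ then give $\mathfrak{gl}(V+\R a'')\subset\mathfrak g$. By induction, $\mathfrak g=\mathfrak{gl}(\X)$.

Apply Lemma~\ref{lem:GM} to $G_k=Q_{e_k}^{-1}$, and let $W_j$ be the point carrying the limiting Dirac mass. It satisfies $Q_{e_1}W_j=\tilde W_j$. Any solution $W$ of this equation has a stationary law, which must be $\nu_j$. Its conditional law given $e_1,\dots,e_k$ is then $G_1\cdots G_k\nu_j$, and martingale convergence gives $W=W_j$.

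Finally, the $d$ exponents are nonnegative and sum to $\chi$, and $\chi_j$ is the sum of the $j$ largest.
\end{proof}

For $\xi\in\X$, the vector $\psi=X^\top\xi$ is a flow on the edges with divergence $A^\top\psi=\xi$. Define
$$
F_j=X^\top W_j\subset\R^\E,\qquad h_j=\MI(e_1;F_j).
$$
The subspace $F_j$ determines $W_j=A^\top F_j$ and the restriction of $X^\top$ to $W_j$. Neither $F_j$ nor $h_j$ depends on $b$. By~\eqref{eq:recursion}, the invertible maps
$$
S_e\psi=\psi-\gamma(a_e^\top A^\top\psi)1_e
$$
satisfy $S_{e_1}F_j=\tilde F_j$. Also $A^\top S_e=Q_eA^\top$ and $\det S_e=\lambda$.

\subsection{An entropy criterion}
Given $F_j$, the projection $\pi_{W_j}x$ is known. Hence $x$ lies in a known affine plane parallel to $U_j=\X\cap W_j^\perp$.

\begin{lemma}\label{lem:volume}
For every $b$ and $0\le j\le d$,
$$\MI(e_1;x\,|\,F_j)\le\chi-\chi_j .$$
Equality holds if, almost surely, the conditional law of $x$ given $F_j$ is absolutely continuous on its plane.
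\end{lemma}

\begin{proof}
The case $j=d$ is trivial. We drop the index $j$ from the subspaces. The pairs $(e_1,F)$ and $(e_1,\tilde F)$ determine each other, and $e_1$ is independent of $(\tilde x,\tilde F)$. Since $Q_{e_1}$ is symmetric, $T_{e_1}$ maps the plane of $\tilde x$ onto the plane of $x$. Its Jacobian there is
$$
J_0=J(Q_{e_1}|\tilde U)=|\lambda|\,J(Q_{e_1}^{-1}|\tilde W),
\qquad\text{so that}\quad \Exp\log J_0=\chi_j-\chi .
$$

Let $Z$ be an independent standard Gaussian vector, and put $x^\eps=x+\eps\pi_UZ$ and $\tilde x^\eps=\tilde x+\eps\pi_{\tilde U}Z$. We have $Q_{e_1}\pi_{\tilde U}Q_{e_1}\preceq\pi_U$. So, given $(e_1,F)$, the vector $x^\eps$ is distributed as $T_{e_1}\tilde x^\eps$ plus an independent Gaussian vector in $U$. For the conditional differential entropies $\mathsf h$ within the planes, this gives
$$
\mathsf h(x^\eps|e_1,F)\ge\mathsf h(\tilde x^\eps|\tilde F)+\Exp\log J_0=\mathsf h(x^\eps|F)+\chi_j-\chi .
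$$
These entropies are finite because $\Exp|x|^2<\infty$. Thus $\MI(e_1;x^\eps,F)\le h_j+\chi-\chi_j$. The inequality follows as $\eps\to0$, by lower semicontinuity of mutual information.

Suppose now that $x$ has a conditional density $f_F$. Its density given $(e_1,F)$, evaluated at $x$, is $f_{\tilde F}(\tilde x)/J_0$. Therefore
$$
\MI(e_1;x|F)=\Exp\big[\log f_{\tilde F}(\tilde x)-\log f_F(x)-\log J_0\big].
$$
The integrand is integrable because $e_1$ takes finitely many values, and $\log J_0$ is bounded. Equality follows from $(\ast)$.
\end{proof}

The next result is the main external tool.

\begin{lemma}[Corollary~1.12 in~\cite{DR}]\label{lem:DR}
Let $\sigma$ be a finite measure on $\R^n$, and let $v_1,\dots,v_n\in L^1(\sigma;\R^n)$. Suppose that the distributional divergence of each $v_i\sigma$ is a finite measure. Then $\sigma$ is absolutely continuous on the set where $v_1,\dots,v_n$ are linearly independent.
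\end{lemma}

For a random matrix $Y$, write $\operatorname{Cov}Y=\Exp[(Y-\Exp Y)(Y-\Exp Y)^\top]$. Its kernel is the set of $\xi$ for which $Y^\top\xi$ is almost surely constant.

\begin{lemma}\label{lem:projection}
Let $Y$ be a square-integrable random $n\times m$ matrix, and let $b$ be an independent standard Gaussian vector in $\R^m$. The law $\sigma$ of $(b,Yb)$ is absolutely continuous on the set where $\operatorname{Cov}(Y|b,Yb)$ is invertible.
\end{lemma}

\begin{proof}
Let $\phi(Y)$ be either the constant $1$ or an entry of $Y$, and let $1\le l\le m$. Consider the vector field
$$
v_{\phi,l}=\Exp\big[\phi(Y)\,(1_l,Y1_l)\,\big|\,b,Yb\big]\in L^1(\sigma;\R^{m+n}).
$$
For a test function $g$, Gaussian integration by parts gives
$$
\int v_{\phi,l}\cdot\nabla g\,d\sigma
=\Exp\Big[\phi(Y)\frac{\partial}{\partial b_l}\big(g(b,Yb)\big)\Big]
=\Exp[\phi(Y)\,b_l\,g(b,Yb)].
$$
So the divergence of $v_{\phi,l}\sigma$ is a finite measure.

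Suppose that, at some point, $(\zeta,\xi)$ is orthogonal to all these fields. Under the conditional law, $\zeta+Y^\top\xi$ is then orthogonal to every affine function of $Y$, and hence vanishes. If the conditional covariance is invertible, this forces $\xi=0$ and $\zeta=0$. So the fields span $\R^{m+n}$ on the set in question. Apply Lemma~\ref{lem:DR} to each choice of $m+n$ fields.
\end{proof}

\begin{proposition}[Entropy criterion]\label{prop:criterion}
If $h_j>\chi_j$ for all $1\le j\le d$, then $\mu_b$ is absolutely continuous for almost every $b$. If $h_j<\chi_j$ for some $j$, then $\mu_b$ is singular for every $b$.
\end{proposition}

\begin{proof}
If $\mu_b$ is absolutely continuous, Lemma~\ref{lem:volume} with the indices $0$ and $j$ gives
$$\chi=\MI(e_1;x)\le h_j+\MI(e_1;x|F_j)\le h_j+\chi-\chi_j.$$
This proves the second claim.

For the first claim, let $b$ be standard Gaussian and independent of $\omega$. Put
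$$C(b,x)=\operatorname{Cov}(X|b,x),\qquad W(b,x)=\X\cap\ker C(b,x).$$

\emph{Step 1: identification of $W$.} The triples $(b,x,e_1)$ and $(b,\tilde x,e_1)$ determine each other. By~\eqref{eq:recursion},
$$\operatorname{Cov}(X|b,x,e_1)=Q_{e_1}C(b,\tilde x)Q_{e_1}.$$
The matrix $C(b,x)$ dominates the conditional mean of this matrix given $(b,x)$. Almost surely, the realized value of $e_1$ has positive conditional probability. Hence $Q_{e_1}W(b,x)\subset W(b,\tilde x)$. The two dimensions have the same law, so equality holds almost surely.

For almost every $b$, ergodicity of the shift now shows that $\dim W(b,Xb)$ is almost surely a constant $j(b)$. Lemma~\ref{lem:W} then gives $W(b,Xb)=W_{j(b)}$.

\emph{Step 2: densities on the planes.} Let $B_j=\{b:j(b)=j\}$. On the event $b\in B_j$, the subspace
$$F_j=\Exp[X|b,x]^\top W(b,x)$$
is a function of $(b,x)$.

Let $j<d$ and condition on $F_j$. This leaves $b$ Gaussian and independent of $Y=\pi_{U_j}X$, and knowing $(b,Yb)$ is now the same as knowing $(b,x)$. On the event $b\in B_j$ we therefore have
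$$\operatorname{Cov}(Y|F_j,b,Yb)=C(b,x),$$
which is invertible on $U_j$. By Lemma~\ref{lem:projection} and Fubini's theorem, for almost every $b\in B_j$ the conditional law of $x$ given $F_j$ is almost surely absolutely continuous on its plane. For $j=d$ the plane is a point, and the same conclusion is trivial.

\emph{Step 3: conclusion.} Fix such a $b\in B_j$. Since $F_j$ is a function of $x$, Lemma~\ref{lem:volume} gives
$$\chi\ge\MI(e_1;x)=h_j+\MI(e_1;x|F_j)=h_j+\chi-\chi_j .$$
For $j\ge1$ this contradicts the hypothesis. So almost every $b$ lies in $B_0$, where Step~2 says that $\mu_b$ is absolutely continuous.
\end{proof}

\subsection{Arbitrary graphs}
The maps $S_e$ of disjoint edges commute. Hence $F_j$ depends on $e_1,\dots,e_k$ only through their class, and the chain rule gives
\begin{equation}\label{eq:block}
kh_j=\MI(e_1,\dots,e_k;F_j)=\Ent([e_1\dots e_k])-\Ent([e_1\dots e_k]\,|\,F_j).
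\end{equation}

Every class has a Cartier--Foata normal form~\cite{CF}. This is a sequence of layers, each a set of disjoint edges, in which every edge outside the first layer shares a node with an edge of the preceding layer.

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Encode the first layer by $m$ bits, and the successor of a layer with $n$ edges by $2\Delta n$ bits. A class of length $k$ becomes a string of $m+2\Delta k$ bits with $k$ ones. There are thus at most $\binom{m+2\Delta k}{k}$ classes, and $\eu^h\le2\eu\Delta$.

The possible first letters of a class are disjoint edges. So a class contains at most $(N/2)^k$ words, and $\eu^h\ge2m/N$.

Finally, if $|\lambda|<\eu^{-h}$, then~\eqref{eq:block} gives $h_d\le h<\chi=\chi_d$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

To bound $h_j$ from below, we guess $e_1$ by looking for the maps $S_e$ which shrink volumes in $F_j$. On average, $S_{e_1}$ does so at rate $\chi_j$. But $S_e$ changes only one coordinate, and a $j$-dimensional subspace has only about $j$ heavy coordinates among the $m$. A suitable norm turns this observation into an estimate.

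\begin{proof}[Proof of Theorem~\ref{thm:density}]
Under the first condition take $B=\Id$ and $\rho=1$. Under the second take $B=\Pi$ and $\rho=1-R>0$. In both cases $B$ is an orthogonal projection with $\rho\le B_{ee}\le1$. Give $\R^\E$ the positive definite form
$$
q(\psi)=|B\psi|^2+c\,|A^\top\psi|^2,\qquad c=\frac{\rho\gamma}{2(1-\gamma)} .
$$
Consider the functionals $y_e(\psi)=a_e^\top A^\top\psi$ and $z_e(\psi)=(B\psi)_e$. By~\eqref{eq:energy},
\begin{equation}\label{eq:q}
q\circ S_e=q-2\gamma y_ez_e+\gamma^2(B_{ee}-\rho)y_e^2 .
\end{equation}
Since $|a_e|^2=2$, we also have
\begin{equation}\label{eq:y}
\gamma^2y_e^2\le\frac{2\gamma^2}{c}\,q=\frac{1-\lambda^2}{\rho}\,q .
\end{equation}

\emph{Step 1: Jacobians.} Let $F\subset\R^\E$ be any subspace of dimension $j\ge1$. Let $D_e=D_e(F)$ be the squared Jacobian of $S_e$ on $F$, with volumes measured by $q$. In a $q$-orthonormal basis of $F$, the two functionals are represented by vectors $\mathbf y_e,\mathbf z_e\in\R^j$. Put
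$$t_e=\gamma\,\mathbf y_e\cdot\mathbf z_e,\qquad r_e=\gamma^2|\mathbf y_e|^2|\mathbf z_e|^2\ge t_e^2 .$$
Taking the determinant of the form~\eqref{eq:q} on $F$ gives
\begin{equation}\label{eq:D1}
D_e=(1-t_e)^2-r_e+\gamma^2(B_{ee}-\rho)|\mathbf y_e|^2\ge1-p_e,
\end{equation}
where $p_e=2t_e-t_e^2+r_e$.

We have $\sum_ez_e^2\le q$ and $\sum_ey_e(\psi)z_e(\psi)=\psi^\top BAA^\top\psi$. The last form vanishes for $B=\Pi$, and is at most $q/c$ for $B=\Id$. Taking traces on $F$ and using~\eqref{eq:y},
\begin{equation}\label{eq:sums}
\sum_er_e\le\frac{(1-\lambda^2)j}{\rho},\qquad 0\le\sum_et_e\le2(1-\gamma)j\,\iota ,
\end{equation}
where $\iota=1$ if $B=\Id$ and $\iota=0$ if $B=\Pi$.

We also need a uniform lower bound on $D_e$. The map $S_e$ is a rank-one perturbation of the identity. With respect to $q$, its singular values therefore equal $1$, except for two values $s_1\ge1\ge s_2$ with $s_1s_2=|\lambda|$. Let $\|y_e\|$ be the dual norm of $y_e$. Since $y_e(1_e)=2$ and $q(1_e)\le1+2c$, computing the Frobenius norm gives
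$$
s_1^2+s_2^2=2-4\gamma+\gamma^2\|y_e\|^2q(1_e)\le1+\lambda^2+\frac{1-\lambda^2}\rho\le\frac2\rho .
$$
Consequently
\begin{equation}\label{eq:D2}
D_e\ge s_2^2\ge\rho\lambda^2/2 .
\end{equation}

\emph{Step 2: a negative moment.} Define $s\in(1/2,1]$ by $2s-1=\min(1,1/\chi)$. By~\eqref{eq:D2},
$$D_e^{-s}\le M:=\frac{2\eu}{\rho|\lambda|}.$$
For $p<1$ with $(1-p)^{-s}\le M$ we have
\begin{equation}\label{eq:scalar}
(1-p)^{-s}\le1+sp+Mp^2 .
\end{equation}
For $p\le0$ this is Taylor's formula. For $p>0$ it follows from
$$(1-p)^{-s}(1-p^2)=(1-p)^{1-s}(1+p)\le1+sp.$$

Apply~\eqref{eq:scalar} to $p=\min(p_e,1-M^{-1/s})$, which satisfies $D_e\ge1-p$ by~\eqref{eq:D1}. We claim that $p^2\le4r_e$. Indeed, $p_e\ge2t_e\ge-2\sqrt{r_e}$. If $r_e\le1$, then $p_e\le2\sqrt{r_e}$, while if $r_e>1$ it suffices that $p<1$. Hence
$$D_e^{-s}\le1+2st_e+(1+4M)r_e.$$
Now use~\eqref{eq:sums}, together with $1+8\eu<23$ and $4(1-\gamma)=(1-\lambda^2)/\gamma$. We obtain
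\begin{equation}\label{eq:moment}
\frac1m\sum_eD_e^{-s}<1+\frac{j(1-\lambda^2)}{m}\Big(\frac\iota\gamma+\frac{23}{\rho^2|\lambda|}\Big).
\end{equation}

\emph{Step 3: information.} Take $F=F_j$. Let $v$ be the Jacobian of the isomorphism $A^\top:(F_j,q)\to W_j$. Then $D_{e_1}^{1/2}=J(Q_{e_1}|W_j)\,v/\tilde v$. Both $\log D_{e_1}$ and $\log J(Q_{e_1}|W_j)$ are bounded, so $(\ast)$ gives $\Exp\log D_{e_1}=-2\chi_j$. By Gibbs' inequality,
$$
h_j\ge\Exp\log\frac{D_{e_1}^{-s}}{\frac1m\sum_eD_e^{-s}}=2s\chi_j-\Exp\log\Big(\frac1m\sum_eD_e^{-s}\Big).
$$
Lemma~\ref{lem:W} gives
$$(2s-1)\chi_j\ge\frac jd\min(\chi,1)\ge\frac{j(1-\lambda^2)}{2d}.$$
Combining these bounds with~\eqref{eq:moment} and the hypothesis,
$$
h_j-\chi_j>j(1-\lambda^2)\Big[\frac1{2d}-\frac1m\Big(\frac\iota\gamma+\frac{23}{\rho^2|\lambda|}\Big)\Big]\ge0 .
$$
The theorem follows from Proposition~\ref{prop:criterion}.
\end{proof}

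\begin{proof}[Proof of Corollary~\ref{cor:regular}]
The first two claims follow from $2\eu<6$ and $m/d\ge\Delta/2$. In an edge-transitive graph $R=d/m\le2/\Delta$. The condition $|\lambda|\ge96/\Delta$ forces $\Delta>96$, so that $48(1-R)^2\ge46$. The second condition of Theorem~\ref{thm:density} therefore holds.
\end{proof}

The proof of Theorem~\ref{thm:density} uses three properties of the rows of $A$: they have equal length, they span $\X$, and they do not split into two mutually orthogonal nonempty families. After rescaling the rows, it therefore covers the uniformly sampled Kaczmarz method for any $m\times d$ matrix of rank $d$ with the last property. With relaxation parameter $\alpha\in(0,2)\setminus\{1\}$, the invariant law has a density for almost every right-hand side whenever $m/d\ge46/|1-\alpha|+4/\alpha$.

\subsection{Complete graphs}
Let $\mathcal G$ be complete. By Proposition~\ref{prop:singular} and Corollary~\ref{cor:regular}, it remains to treat the range
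\begin{equation}\label{eq:range}
1/(6N)\le|\lambda|\le100/N .
\end{equation}
All estimates in this subsection hold for sufficiently large $N$, uniformly in this range.

Put $\beta=\gamma/\lambda$. If $e$ has endpoints $u$ and $w$, then $Q_e^{-1}$ replaces $\zeta_u$ by $(1+\beta)\zeta_u-\beta\zeta_w$, and symmetrically for $\zeta_w$. Both $|\beta|$ and $|1+\beta|$ exceed $N/300$.

We first show that these inverse updates separate the entries of any vector. Let $\ell=N^{-4}$, and let $\conc(\zeta)$ be the largest fraction of the entries of $\zeta$ that lie in a closed interval of length $\ell$.

\begin{lemma}\label{lem:spread}
Let $\zeta(0)\in\X$ be a unit vector, and let $\zeta(t+1)=Q_{f_t}^{-1}\zeta(t)$ with independent uniform edges $f_t$. Then $\Exp\conc(\zeta(t))\le N^{-0.001}$ for $N\log^2N\le t\le3N\log^2N$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\tau$ be the first time at which $\conc\le0.9$. We show that
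$$\P[\tau>4N\log N]\le N^{-2}.$$
At each time before $\tau$, some interval of length $\ell$ contains more than $0.9N$ entries, and successive such intervals meet. For $t<\min(\tau,N^2)$ they all lie within $2N^{-2}$ of a fixed point $z$ of the first one.

Call an entry \emph{far} if its distance from $z$ is at least $1/N$, and let $n_t$ count the far entries. Then $n_0\ge1$, because $\sum_u(\zeta_u(0)-z)^2\ge1$. In the time range considered, $n_t\le N/10$.

An update preserves the sum of two entries and enlarges their difference. Thus $n_t$ can decrease only when two far entries meet, and then by at most one. When a far entry meets an entry of the current interval, both end up far. So the conditional expected change of $1/n_t$ is at most
$$
-\frac{1.8\,n_t}{N-1}\cdot\frac1{n_t(n_t+1)}+\frac1{N(N-1)}\le-\frac{0.8}{Nn_t}.
$$
It follows that $\P[\tau>t]\le N\eu^{-0.8t/N}$ for $t<N^2$, which proves the claim.

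\emph{Step 2.} Let $t_0=\lceil N\log N/100\rceil$. We show that, from any initial vector with $\conc(\zeta(0))\le0.9$,
\begin{equation}\label{eq:KR}
\Exp\conc(\zeta(t))\le2N^{-0.002}\qquad\text{for }t_0\le t\le2t_0 .
\end{equation}
Choose distinct nodes $u,v$ uniformly at random and trace their ancestors from time $t$ back to time $0$. The set of ancestors starts as $\{u,v\}$, and an edge with exactly one endpoint in the set adds its other endpoint. Let $n$ be the final size.

A set of size $n'$ grows with probability $n'(N-n')/m$ at each step. This gives $\Exp n\le3N^{0.04}$, and, by the computation in Step~1,
$$\Exp[n^{-1};\,n\le N^{0.1}]\le N^{-0.009}.$$
Outside an event of probability $O(N^{-0.06})$, we have $n\le N^{0.1}$ and no edge joins two current ancestors. In that case
$$\zeta_u(t)-\zeta_v(t)=\sum_{i=1}^nc_i\,\zeta_{v_i}(0),\qquad|c_i|\ge1 ,$$
where $v_1,\dots,v_n$ are the ancestors in order of appearance. Given the unlabeled genealogy, the $c_i$ are fixed, and by symmetry the $v_i$ form a uniform sample without replacement. Replacing them by an independent sample changes probabilities by at most $n^2/N$.

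We now use the Kolmogorov--Rogozin inequality~\cite{Rog}. If each of $n$ independent variables gives mass at most $0.9$ to every interval of length $\ell$, then their sum gives mass $O(n^{-1/2})$ to every such interval. Therefore
$$\P[|\zeta_u(t)-\zeta_v(t)|\le\ell]\le N^{-0.004}.$$
Since $\Exp[\conc(\zeta(t))^2]$ exceeds this probability by at most $1/N$, we get~\eqref{eq:KR}.

\emph{Step 3.} On the event $\tau\le4N\log N$, divide $[\tau,t]$ into $O(\log N)$ blocks with lengths between $t_0$ and $2t_0$. By~\eqref{eq:KR} and Markov's inequality, the bound $\conc\le0.9$ passes from the start of a block to its end, except with probability $3N^{-0.002}$. Applying~\eqref{eq:KR} to the last block proves the lemma.
\end{proof}

We can now show that every $F_j$ with $j\ge1$ retains almost all of the activation entropy.

\begin{lemma}\label{lem:decode}
Uniformly in~\eqref{eq:range} and in $1\le j\le d$, we have $h_j\ge h-o(1)$ as $N\to\infty$.
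\end{lemma}

\begin{proof}
Put
$$
k=\lceil N\log N\rceil,\quad k_1=\lceil2N\log^2N\rceil,\quad K=\lceil N\log^5N\rceil,\quad\delta=\eu^{-\log^4N}.
$$
By~\eqref{eq:block}, it suffices to show that $\Ent([e_1\dots e_k]\,|\,F_j)=o(k)$. We reconstruct the class from $F_j$ and side information of entropy $o(k)$.

Let $p_u(i)=\pi_{W_j}P_i1_u$. Passing from $i-1$ to $i$ changes only the vectors at the endpoints of $e_i$, by the rule~\eqref{eq:dyn} with $b=0$. The subspace $F_j$ determines all $p_u(0)$. For each edge $f=(u,v)$, it also determines
\begin{equation}\label{eq:flow}
\psi_f:=\pi_{W_j}X1_f=\gamma\sum_{i:\,e_i=f}\big(p_u(i-1)-p_v(i-1)\big).
\end{equation}

Choose a unit vector $\xi(k_1)\in W_j(e_{k_1+1},e_{k_1+2},\dots)$ as a measurable function of this subspace. Define $\xi(i)$ for all $i\ge0$ by $\xi(i)=Q_{e_i}\xi(i-1)$. Then $\xi(0)\in W_j$ and
$$\xi_u(i)=p_u(i)\cdot\xi(0).$$
For $i\le k$, the vectors $\xi(i),\xi(i+1),\dots$ depend only on $e_{i+1},e_{i+2},\dots$, and Lemma~\ref{lem:spread} gives $\Exp\conc(\xi(i))\le N^{-0.001}$.

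\emph{Step 1: a likely event.} Let $\mathcal A$ be the event that the following three properties hold:
\begin{enumerate}
\item[(a)] $\gamma\sum_{i>K}|P_{i-1}a_{e_i}|\le\delta$;
\item[(b)] $|\xi(0)|\le(6N)^{100\log^2N}$;
\item[(c)] every node belongs to at most $\bar n=10\log^5N$ of the edges $e_1,\dots,e_K$.
\end{enumerate}
Each of them fails with probability $O(1/N)$. For (a), use~\eqref{eq:contraction} with $\kappa\ge1/(2N)$. For (c), use Chernoff's bound.

For (b), each layer of $[e_1\dots e_{k_1}]$ enlarges norms by at most $1/|\lambda|\le6N$. If there are at least $r$ layers, then there is a subword of length $r$ in which consecutive edges meet. This has probability at most $\binom{k_1}r(4/N)^{r-1}$, and we take $r=\lfloor100\log^2N\rfloor$.

On $\mathcal A$ we have
\begin{equation}\label{eq:gap}
2\delta\,|\xi(0)|<\gamma\ell .
\end{equation}

\emph{Step 2: unlucky steps.} Call a step $i\le k$ \emph{unlucky} if, for some ordering $u,w$ of the endpoints of $e_i$, one of the following holds:
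\begin{enumerate}
\item[(i)] $|\xi_u(i)-\xi_w(i)|\le\ell$;
\item[(ii)] there are $i'\in(i,K]$, with $e_{i'}$ joining $u$ to a node $v$, and $i''\in[i,K]$ such that
$$\big|\xi_u(i-1)-\xi_v(i'')-\xi_u(i'-1)+\xi_v(i'-1)\big|\le\ell .$$
\end{enumerate}
Order the endpoints at random, and condition on $u$ and on $e_{i+1},e_{i+2},\dots$. Then $w$ is uniform among the other nodes, and $\xi_u(i-1)=(1+\beta)\xi_u(i)-\beta\xi_w(i)$.

If the edges $e_{i+1},\dots,e_K$ obey the bound in (c), then (i) and (ii) confine $\xi_w(i)$ to at most $(\bar n+1)^2$ known intervals of length at most $2\ell$. So a given step is unlucky with probability $O(N^{-0.001}\log^{10}N)$.

Call an edge \emph{repeated} if it occurs at least twice among $e_1,\dots,e_K$. Call a step $i\le k$ \emph{marked} if it is unlucky or its edge is repeated. The expected number of pairs of equal edges among $e_1,\dots,e_K$ is at most $K^2/m=O(\log^{10}N)$.

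\emph{Step 3: side information.} We record whether $\mathcal A$ holds, and if it fails we record the whole word $e_1\dots e_k$. We also record:
\begin{itemize}
\item for each node, the number of steps $i\le k$ that involve it;
\item the set of repeated edges;
\item for each marked step, its edge and its rank among the steps of each endpoint.
\end{itemize}
The counts in the first item have mean $2k/N$, so their total entropy is $O(N\log\log N)$. The other two items are random subsets of sets of size $N^{O(1)}$. Such a subset, with expected size $S$, has entropy $O((1+S)\log N)$. By Steps~1 and~2, the total entropy is $o(k)$.

\emph{Step 4: reconstruction on $\mathcal A$.} We execute the steps $1,\dots,k$ one at a time, in an order which respects their order at each node. The resulting word lies in the class $[e_1\dots e_k]$.

At any stage, let $i(u)\le k$ be the first unexecuted step involving $u$, if there is one. We do not know the index $i(u)$. We do know the vector $p_u=p_u(i(u)-1)$, by applying the updates executed so far.

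Call a step \emph{ready} if it is the first unexecuted step at both of its endpoints. The earliest unexecuted step is always ready, so it suffices to recognize the edges of the ready steps. Those of the marked ready steps are given by the side information.

Call $u$ \emph{free} if $i(u)$ exists and is unmarked. This too is known from the side information. The edge of an unmarked ready step joins two free nodes, is not repeated, and has not been executed. For an edge $f=(u,v)$ with these three properties, we claim that $i(u)=i(v)$ if and only if
\begin{equation}\label{eq:test}
|\psi_f|>\delta\quad\text{and}\quad|\psi_f-\gamma(p_u-p_v)|\le\delta .
\end{equation}

Suppose that $i(u)=i(v)=i$. The second inequality follows from~\eqref{eq:flow} and (a). Since (i) fails at step $i$, we have $|\xi_u(i-1)-\xi_v(i-1)|>\ell$. By~\eqref{eq:gap} this gives $\gamma|p_u-p_v|>2\delta$, and the first inequality follows.

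Conversely, suppose that~\eqref{eq:test} holds and, say, $i=i(u)<i(v)$. By the first inequality and (a), we have $f=e_{i'}$ for some $i'\le K$. This index is unique because $f$ is not repeated. It satisfies $i'\ge i(v)>i$ because $f$ has not been executed. Put $i''=i(v)-1$. The second inequality and (a) give
$$\gamma\,\big|p_u(i-1)-p_v(i'')-p_u(i'-1)+p_v(i'-1)\big|\le2\delta .$$
Taking the scalar product with $\xi(0)$ and using~\eqref{eq:gap}, we find that (ii) holds at step $i$. This is impossible, since $u$ is free. The claim follows, and the reconstruction succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We may assume~\eqref{eq:range}. If $|\lambda|\ge(1+\eps)\eu^{-h}$, then for large $N$ and all $1\le j\le d$, Lemmas~\ref{lem:W} and~\ref{lem:decode} give
$$\chi_j\le\chi\le h-\log(1+\eps)<h_j .$$
Apply Proposition~\ref{prop:criterion}.
\end{proof}

\section{Concluding remarks}
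On large complete graphs, and for almost all measurements, entropy and volume contraction decide whether the gossip oscillations have a density, up to a vanishing relative error in the threshold. On regular graphs of large degree, they determine the singular window around $\gamma=1/2$ up to a constant factor.

Several questions are not settled here. Theorem~\ref{thm:density} needs $m>46(N-1)$, so it says nothing about rings or planar grids. For graphs with edges of resistance close to one, it also omits the smallest gains. We do not know whether $\eu^{-h}$ is the exact threshold on a fixed graph with cycles. Finally, our argument gives no bound on the density and does not identify the exceptional measurement vectors.

\end{document}
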